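# Shortest Deterministic Feedback Experiments for Competitive Stabilization: A Harmonic Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback shortens robust stabilization experiments, but by less than the error-free theory suggests. For $n$ states and $m$ inputs, $n+m$ adaptively chosen inputs identify an error-free controllable plant, whereas Peregudin and Dinh showed that predetermined inputs need at least $mn+1$ steps. We work on their plant class, which has bounded spectral radius, separated spectrum near the unit circle, and no bound on $\|A\|$. We ask for the shortest deterministic causal experiment that keeps a plant-independent fraction of the optimal error tolerance. With $\mu=\min\{m,n\}$ and $H_\mu=1+\frac12+\dots+\frac1\mu$, its duration is
$$m+nH_\mu-O\big(\min\{\mu^2,\sqrt{n\mu}\}\big),$$
for exact and for noisy states. This is about $3n/2$ for two inputs and about $n\ln n$ for $n$ inputs. The upper bound comes from an explicit policy with $\pm1$ inputs. The lower bound uses nonnormal plants of large norm and holds even when the policy knows the error level.

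## I. Introduction

An experiment that watches the plant can react to what is still missing from its record. Without errors, this is very effective: every sample can be made to add a direction to the state-input data, so $n+m$ samples suffice [3]. With errors, a new direction helps only if it is significant, and its significance depends on the unknown plant.

Peregudin and Dinh [1] made this issue quantitative. They call an experiment *competitive* if, throughout a plant class, it tolerates a fixed fraction of the error level available to an oracle that knows the plant and may use any duration. They proved that the shortest universal predetermined sequences are competitive on a broad spectral class. These sequences have $mn+1$ steps for exact states and $m(n+1)$ for noisy states. They left open how much shorter an adaptive multi-input experiment can be.

We answer this question for competitive experiments on the same class, up to a lower-order term. The cost of an additional input is neither one step nor $n$ steps. The $d$th input costs about $n/d$ steps.

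### A. Principal results

The results concern the class of [1], on which $\|A\|$ is unrestricted.

- *Harmonic duration suffices.* An explicit causal policy of length $m+\sum_{d=1}^m\lfloor n/d\rfloor$ is competitive, with exact or noisy states. It needs only $n$, $m$, and the observations.

- *Harmonic duration is necessary.* No deterministic causal policy of length below $m+nH_\mu-\min\{\mu^2/2,\,21\sqrt{n\mu}\}$ is competitive, however small the required fraction. For fixed $m$, the two bounds differ by a constant. For $m=2$, they differ by at most one step.

- *The obstruction does not depend on the certificate.* If the class admits spectral radii above one, essentially the same bound holds for finding any stabilizing static gain. This remains true when the class, the error level, and a lower bound on controllability are known.

In particular, no deterministic policy of length $O(n+m)$ is competitive for all dimensions.

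### B. Related work and scope

The fundamental lemma [2] obtains informative data from persistently exciting inputs. For error-free data, van Waarde [3] reduced the length to $n+m$ by choosing each input to violate a linear relation among the earlier samples. Camlibel, van Waarde, and Rapisarda [4] treated input-output data through stages of increasing depth. Our policy borrows both ideas. The additional ingredient is a dimension count that limits stage $r$ to $n/r$ steps even when ranks cannot be read from the data.

For noisy data, the online design of [5] starts from a full-rank record and improves a performance index. The design of [6] reaches a prescribed least singular value by repeating a pulse sequence with growing amplitude. Exact noise limits for scalar plants are given in [7]. These works do not bound the duration of adaptive multi-input experiments with a guarantee uniform over plants. For that problem, the bounds previously known to us are the rank-counting bound of order $n+m$ and the predetermined lengths of [1].

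We take the criterion, the oracle comparison, and the normalization by the controllability matrix from [1]. Our lower bound builds the plant while the policy runs, as Chen and Hazan [8] do to bound the cost of deterministic black-box control. It tracks recurrences by the elimination step of shift-register synthesis [9] and order bases [10]. Its new step shows that state coordinates can be reused for different recurrences while a single time-invariant plant explains the whole record.

The competitive fraction may depend on the dimensions, as in [1], and we do not optimize it. The lower bound is not asserted for classes with a bound on $\|A\|$. It also does not extend to random inputs that may fail with positive probability (Proposition 6).

Section II states the problem and the duration law. Section III constructs the policy, Section IV gives the lower bound, and Section V contains examples. Each main theorem is followed by the idea of its proof. Full proofs are in the Appendix.

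### C. Notation

Norms are Euclidean or operator norms unless marked. We write $\rho$ for spectral radius, $\sigma_{\min}$ for the least row singular value, and $[M;N]$ for vertical stacking. A *polynomial* is a row $p(z)=\sum_ip_iz^i$ with $p_i\in\mathbb R^{1\times m}$. We set
$$(p*u)_s=\sum_ip_iu_{s-i},\qquad Sp=\frac{p-p_0}{z},$$
with $u_s=0$ for $s<0$. A nonzero $p$ is a *recurrence before time $t$* if $(p*u)_s=0$ for all $s<t$.

## II. Problem and duration law

### A. Records and tolerance

Following [1], consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad \tilde x_t=x_t+v_t,\qquad x_0=0,\tag{1}$$
with $\|u_t\|_\infty\le1$ for $0\le t<T$. Put $X=[x_0\cdots x_{T-1}]$, $Y=[x_1\cdots x_T]$, and $U=[u_0\cdots u_{T-1}]$. At error level $\varepsilon$ and error ratio $\kappa\ge0$, the arrays $W=[w_0\cdots w_{T-1}]$ and $V=[v_0\cdots v_T]$ obey
$$\|W\|\le\delta_w:=\varepsilon\sqrt T,\qquad \|V\|\le\delta_v:=\kappa\varepsilon\sqrt T.\tag{2}$$
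A deterministic causal policy $\pi$ has a fixed duration $T$ and chooses $u_t$ as an arbitrary function of $\tilde x_0,\dots,\tilde x_t$.

A real pair $(A',B')$ is *compatible* with a record if it reproduces the measurements through (1), with the same inputs and some errors obeying (2). The record is *certifiable* if one gain $K$ and one $P\succ0$ satisfy $(A'+B'K)^\top P(A'+B'K)\prec P$ for every compatible pair.

The *tolerance* $\varepsilon_T^\kappa(\pi;A,B)$ is the supremum of those $e$ for which, at each level below $e$, every record that the plant and policy can produce is certifiable. The oracle tolerance $\Gamma(A,B)$ is the supremum of $\varepsilon_T^0(\pi;A,B)$ over all durations and policies.

### B. Competitive duration

Let $\mathcal C=[B\ AB\cdots A^{n-1}B]$. For $|z|=1$, multiply the distances from $z$ to the roots of the minimal polynomial of $A$, omitting the nearest root. Let $b_\partial(A)$ be the minimum of this product over $z$.

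Fix $M>0$ and $0<b_0<1$. Let $\mathcal P$ be the class of controllable pairs with $\rho(A)\le M$ and $b_\partial(A)\ge b_0$. It contains every controllable pair of sufficiently small spectral radius. By [1, Theorem 5], there are positive constants, depending only on $n,m,M,b_0$, such that
$$\alpha_0\,\sigma_{\min}(\mathcal C)\le\Gamma(A,B)\le\beta_0\,\sigma_{\min}(\mathcal C)\qquad\text{on }\mathcal P.\tag{3}$$
A policy is *competitive* if $\inf_{\mathcal P}\varepsilon_T^\kappa/\Gamma>0$. Let $T_*$ be the least duration of a competitive deterministic causal policy.

**Theorem 1 (Harmonic law).** *Let $n,m\ge1$ and $\mu=\min\{m,n\}$. For every $\kappa\ge0$, $M>0$, and $0<b_0<1$,*
$$m+nH_\mu-\min\Big\{\frac{\mu^2}2,\ 21\sqrt{n\mu}\Big\}\ \le\ T_*\ \le\ m+\sum_{d=1}^m\Big\lfloor\frac nd\Big\rfloor\ \le\ m+nH_\mu.\tag{4}$$
*For $m=2$ and $n\ge2$, $T_*$ equals $\lfloor3n/2\rfloor+1$ or $\lfloor3n/2\rfloor+2$.*

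Hence $(T_*-m)/(nH_\mu)\to1$ as $n\to\infty$, uniformly in $m$. For $m=n$, the duration is $n\ln n+O(n)$.

## III. A competitive policy of harmonic length

The policy runs through stages $r=0,\dots,n$ of lengths
$$\ell_0=m,\qquad\ell_r=\min\{m,\lfloor n/r\rfloor\}.$$
Counting the pairs $(r,d)$ with $r\ge1$, $1\le d\le m$, and $rd\le n$ gives the total length
$$T^\sharp=\sum_{r=0}^n\ell_r=m+\sum_{d=1}^m\lfloor n/d\rfloor.$$

Let $\Pi_s$ be the orthogonal projector onto the row space of $[\tilde x_0\cdots\tilde x_s]$. For a polynomial $f$, put
$$h_s(f)=\big[\,0\ \ (f*u)_0\ \cdots\ (f*u)_{s-1}\big].$$
The following quadratic form is known at time $t$:
$$Q_t(p)=\sum_{s<t}(p*u)_s^2+\sum_{s=0}^t\sum_{j\ge1}\big\|h_s(S^jp)(I-\Pi_s)\big\|^2.\tag{5}$$
Its first part tests whether $p$ is a recurrence. Its second part tests whether the signals needed to evaluate $p$ are stored in the observed states.

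**Policy $\pi^\sharp$.** At a time $t$ in stage $r$:

1. Choose $p$ minimizing $Q_t$ among polynomials of degree at most $r$ with unit coefficient norm.
2. Choose $u_t\in\{-1,1\}^m$ maximizing $|(p*u)_t|$.

Ties are broken by any fixed rule. The first step is a symmetric eigenvalue problem. The second amounts to matching signs.

**Theorem 2 (Uniform guarantee).** *For all $n,m,M$ there is $\alpha>0$ such that, for every $\kappa\ge0$ and every controllable pair with $\rho(A)\le M$,*
$$\varepsilon^\kappa_{T^\sharp}(\pi^\sharp;A,B)\ge\frac{\alpha\,\sigma_{\min}(\mathcal C)}{\max\{1,\kappa\}}.$$

This is the form of the guarantee that [1] obtains for its pulse sequences. For $m\ge2$ and $n\ge3$, the length $T^\sharp$ is strictly smaller than $mn+1$.

*Proof idea.* A vanishing tolerance ratio would produce, in the limit, a recurrence of degree at most $n$ with $Q_{T^\sharp}(p)=0$. Suppose all zeros of $Q_t$ of degree below $r$ have been eliminated. Then $d$ independent zeros of degree $r$ require $dr$ independent signals in a row space of dimension at most $n$. So $d\le n/r$, and each input removes one dimension.

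## IV. The duration that feedback cannot save

The lower bound stores $d$ recurrences of degree about $n/d$ in the plant. Whenever the policy eliminates some of them, their coordinates are handed to the survivors. A schedule specifies these transfers.

A *schedule* consists of integers
$$1=d_1<\dots<d_J=m,\qquad n-1\ge R_1\ge\dots\ge R_J\ge0,$$
such that, for each $j\ge2$,
$$R_j=0\qquad\text{or}\qquad d_{j-1}R_{j-1}\ge d_jR_j+d_j-1.\tag{6}$$
In particular, $d_jR_j\le n-1$ for all $j$. With $d_0=0$, the *value* of the schedule is
$$\tau=\sum_{j=1}^J(d_j-d_{j-1})(R_j+1).\tag{7}$$

**Theorem 3 (Obstruction for every deterministic policy).** *Let $\tau$ be the value of a schedule, and let $\pi$ be a deterministic causal policy of duration $T\le\tau$. There are controllable plants $(A_k,B_k)$, and records of $\pi$ on them with zero sensor error, such that*
$$\rho(A_k)\to0,\qquad\sigma_{\min}(\mathcal C_k)\to\infty,\qquad\|W_k\|\to0,\qquad e_n^\top X_k=0.$$
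*At every fixed level $\varepsilon>0$ and for all large $k$, no gain stabilizes all pairs compatible with the $k$th record.*

Since $\pi$ is arbitrary, it may be designed for a known error level and a known lower bound on $\sigma_{\min}(\mathcal C)$.

*Proof idea.* Start with $m$ recurrences of degree zero. After any input, a row elimination preserves all of them, at the price of raising one degree by one. Delete a recurrence when its degree would exceed the current capacity $R_j$. Each recurrence thus accounts for $R_j+1$ steps, which gives (7).

The difficulty is to reuse the coordinates of a deleted recurrence, because their past has already been observed. We overwrite them at a much larger scale, relative to which that past is negligible. The large signal is launched from a coordinate that has been exactly zero so far. Its column of $A$ can therefore be chosen freely, and a vanishing disturbance accounts for its zero past. The term $d_j-1$ in (6) pays for these launching coordinates.

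**Lemma 4 (Two schedules).** *There are schedules with values*
$$\tau=m+\sum_{d=1}^m\max\Big\{0,\Big\lceil\frac{n-1}d\Big\rceil-d+1\Big\}\tag{8}$$
*and*
$$\tau\ge m+nH_\mu-21\sqrt{n\mu}.\tag{9}$$

The plants in Theorem 3 are stable, so that theorem relies on the rule that compatible pairs are unrestricted. At the cost of one step, this reliance disappears.

**Corollary 5 (Prior knowledge does not help).** *Let $M>1$, and let $\pi$ be a deterministic causal policy whose duration is less than the value of some schedule. For all $\varepsilon,\sigma>0$, there are two plants in $\mathcal P$, each with $\sigma_{\min}(\mathcal C)\ge\sigma$, that can produce the same exact-state record of $\pi$ at level $\varepsilon$ and have no common stabilizing static gain.*

Determinism, on the other hand, cannot be dropped. The next statement is a uniform version of the observation in [3, Remark 1] that random inputs give full rank.

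**Proposition 6 (Random inputs).** *Draw $n+m$ inputs independently and uniformly from $[-1,1]^m$. For all $n,m,M$ and $\theta\in(0,1)$ there is $\alpha>0$ with the following property. For each fixed controllable plant with $\rho(A)\le M$, the drawn sequence has tolerance at least $\alpha\sigma_{\min}(\mathcal C)/\max\{1,\kappa\}$ with probability at least $1-\theta$.*

## V. Examples

### A. One reused coordinate

Let $n=4$, $m=2$, and $T=n+m=6$. Suppose a policy, when shown the responses $x_{t+1}=[u_t;0;0]$, begins with the inputs $e_1,e_2,0$. Then $y_t=u_{2,t}-u_{1,t-1}$ vanishes for $t\le2$. For $k\ge1$, consider the nilpotent plant
$$\begin{aligned}x_{1,t+1}&=u_{1,t},&x_{2,t+1}&=u_{2,t}+kx_{3,t},\\x_{3,t+1}&=u_{2,t}-x_{1,t},\qquad&x_{4,t+1}&=x_{2,t}/k+w_{4,t},\end{aligned}$$
with $w_{4,t}=-u_{2,t-1}/k$. Its states satisfy
$$x_{3,t}=y_{t-1},\qquad x_{2,t}=u_{2,t-1}+ky_{t-2},\qquad x_{4,t}=y_{t-3}.$$
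It gives the advertised first responses. Moreover, $x_{4,t}=0$ for $t\le5$, whatever the later inputs are. The tolerance is therefore at most $1/k$.

In the coordinates $(x_1,x_2/k,x_3,x_4)$, the plant converges to a controllable pair as $k\to\infty$. Hence $\sigma_{\min}(\mathcal C)$ and $\Gamma$ stay bounded away from zero. The second coordinate first stores an input and is later reused as a delay for $y$. The third coordinate launches the overwrite.

### B. Size of the saving

The lower bound in the table is $\tau+1$, with $\tau$ from (8).

| $(n,m)$ | Error-free [3] | Lower bound on $T_*$ | $T^\sharp$ | Predetermined, exact states [1] |
|---|---|---|---|---|
| $(4,2)$ | 6 | 7 | 8 | 9 |
| $(100,2)$ | 102 | 151 | 152 | 201 |
| $(100,5)$ | 105 | 223 | 233 | 501 |
| $(1000,10)$ | 1010 | 2894 | 2937 | 10001 |

## VI. Conclusions

On the spectral class of [1], deterministic feedback replaces the factor $m$ in the competitive duration by the harmonic number $H_{\min\{m,n\}}$, apart from an additive $m$. This leading term cannot be improved. The same count drives both bounds: $n$ coordinates can store $d$ recurrences only up to degree $n/d$. The exact integer $T_*$ for $m\ge2$ and the best competitive fraction at this duration remain undetermined in general.

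## Appendix: Proofs

### A. Normalized limits

**Lemma 7.** *Consider a sequence of controllable plants with $\rho(A_k)\le M$, and records of fixed duration with $(\delta_{w,k}+\delta_{v,k})/\sigma_{\min}(\mathcal C_k)\to0$. Choose square $L_k$ with $L_kL_k^\top=\mathcal C_k\mathcal C_k^\top$. Along a subsequence:*

1. *$(L_k^{-1}A_kL_k,L_k^{-1}B_k)$ converges to a controllable pair $(F,G)$, and the inputs converge to some $U$;*
2. *$L_k^{-1}\tilde x_s^k\to\xi_s$, the error-free trajectory of $(F,G)$ under $U$.*

*If $[\Xi;U]$ has full row rank, where $\Xi=[\xi_0\cdots\xi_{T-1}]$, then the records of this subsequence are eventually certifiable.*

*Proof.* As in [1], the normalized controllability matrix $\bar{\mathcal C}=L^{-1}\mathcal C$ has orthonormal rows. By Cayley–Hamilton, $L^{-1}AL=\bar{\mathcal C}(J_A\otimes I_m)\bar{\mathcal C}^\top$, where $J_A$ is the companion matrix of the characteristic polynomial. This matrix is bounded in terms of $n$ and $M$. The normalized pairs thus lie in a compact set of controllable pairs. Since $\|L^{-1}\|=1/\sigma_{\min}(\mathcal C)$, the normalized errors tend to zero. This proves both limits.

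The states $x'_s$ of a compatible pair differ from the true states by at most $2\delta_v$. Under the rank assumption, for large $k$,
$$[L_k^{-1}A'L_k\ \ L_k^{-1}B']=L_k^{-1}(Y'-W')\,[L_k^{-1}X';U_k]^\dagger.$$
The right side converges to $[F\ G]$, uniformly over the compatible pairs. Let $(K,P)$ satisfy the strict Lyapunov inequality for $(F,G)$. Then $(KL_k^{-1},L_k^{-\top}PL_k^{-1})$ certifies the record for large $k$. ∎

### B. Proof of Theorem 2

Put $T=T^\sharp$. If the theorem fails, there is a sequence of noncertifiable records of $\pi^\sharp$ satisfying the hypotheses of Lemma 7. Refine its subsequence so that the projectors $\Pi_s$ and the minimizers chosen by the policy also converge. From now on, $u$, $\Pi_s$, and $Q_t$ denote the limits.

Each $\Pi_s$ is an orthogonal projector of rank at most $n$. The policy's two optimality properties pass to the limit. The identity $L_k^{-1}[\tilde x_0^k\cdots\tilde x_s^k](I-\Pi_s^k)=0$ gives
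$$[\xi_0\cdots\xi_s](I-\Pi_s)=0.\tag{10}$$
Define the linear spaces
$$\mathcal K_t^r=\{p:\deg p\le r,\ Q_t(p)=0\},\qquad\mathcal K_t^{-1}=\{0\}.$$
They decrease as $t$ increases.

*Dimension bound.* We claim that $\mathcal K_t^{r-1}=\{0\}$ implies $\dim\mathcal K_t^r\le\ell_r$. The coefficient of $z^r$ is injective on $\mathcal K_t^r$, so the dimension is at most $m$.

For $r\ge1$, consider the linear map
$$(p^{(1)},\dots,p^{(r)})\in(\mathcal K_t^r)^r\ \longmapsto\ h_t(g),\qquad g=\sum_{j=1}^rS^jp^{(j)}.$$
Its image lies in the row space of $\Pi_t$. Suppose $h_t(g)=0$. Then $(g*u)_s=0$ for $s<t$. Each $S^ig$ is a sum of shifts of the $p^{(j)}$, so the second part of (5) vanishes at $g$ as well. Hence $g\in\mathcal K_t^{r-1}=\{0\}$.

The coefficient of $z^{r-1}$ in $g$ is the coefficient of $z^r$ in $p^{(1)}$, so $p^{(1)}=0$. The lower coefficients then give $p^{(2)}=\dots=p^{(r)}=0$ in turn. The map is injective, and $r\dim\mathcal K_t^r\le n$.

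*Progress.* Let $t$ belong to stage $r$, with $\mathcal K_t^{r-1}=\{0\}$ and $\mathcal K_t^r\ne\{0\}$. The limiting minimizer $p$ is a nonzero element of $\mathcal K_t^r$. The choice of $u_t$ gives
$$|(p*u)_t|=\|p_0\|_1+\Big|\sum_{i\ge1}p_iu_{t-i}\Big|.$$
Suppose this is zero. Then $p=zg$ with $g=Sp\ne0$, and $(g*u)_s=(p*u)_{s+1}=0$ for all $s<t$. Also $S^jg=S^{j+1}p$. Thus $g\in\mathcal K_t^{r-1}$, a contradiction. Therefore $p\notin\mathcal K_{t+1}^r$, and the dimension drops.

By induction on $r$, the space $\mathcal K_t^r$ is zero at the end of stage $r$. In particular,
$$\mathcal K_T^n=\{0\}.\tag{11}$$

*Full rank.* Suppose $y_s=a^\top\xi_s+c^\top u_s$ vanishes for $s<T$, with $(a,c)\ne0$. Put $\chi(z)=\det(I-zF)=\sum_i\chi_iz^i$ and
$$p(z)=\chi(z)\big(c^\top+za^\top(I-zF)^{-1}G\big).$$
This is a polynomial of degree at most $n$, and it is nonzero by controllability. For every input and its output $y$, with $y_s=0$ for $s<0$,
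$$(p*u)_s=\sum_i\chi_iy_{s-i}.\tag{12}$$
Hence $p$ is a recurrence before time $T$.

Fix $s\le T$ and $j\ge1$. Apply (12) at time $s+j-1$ to the input that agrees with $u$ before time $s$ and is zero from then on. Its output is zero before time $s$ and equals $a^\top F^l\xi_s$ at time $s+l$. We obtain
$$(S^jp*u)_{s-1}=\Big(\sum_{i<j}\chi_i\,a^\top F^{j-1-i}\Big)\xi_s.$$
The row in parentheses does not depend on $s$. By (10), the second part of (5) vanishes, so $p\in\mathcal K_T^n$. This contradicts (11).

Thus $[\Xi;U]$ has full row rank. By Lemma 7, the records are eventually certifiable, contrary to their choice. ∎

### C. Imitating a plant

Fix $\pi$, and extend it by zero inputs beyond its duration. A *history* of length $t$ is any sequence $x_0=0,x_1,\dots,x_t$ in $\mathbb R^n$, together with the inputs $u_0,\dots,u_{t-1}$ that $\pi$ returns on it. Identify $\mathbb R^N$ with the first $N$ coordinates of $\mathbb R^n$.

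A sequence of histories, indexed by $k$, *imitates* a pair $(F,G)$ of order $N\le n$ at time $t$ if the following hold:

- all states lie in $\mathbb R^N$;
- the inputs converge, $u_s^k\to u_s$;
- there are pairs $(F_k,G_k)\to(F,G)$ and invertible matrices $L_k$ with $\|L_k^{-1}\|\to0$ such that
$$w_s^k:=x_{s+1}^k-L_kF_kL_k^{-1}x_s^k-L_kG_ku_s^k\to0\qquad(s<t).\tag{13}$$

The residuals (13) are measured in physical coordinates. It follows that $\xi_s^k:=L_k^{-1}x_s^k$ converges to the error-free trajectory $\xi_s$ of $(F,G)$ under the limiting input. At time zero, every pair of order at most $n$ is imitated, with $L_k=kI$.

**Lemma 8.** *Suppose a sequence of histories imitates $(F,G)$ at time $t$.*

*(a) A subsequence can be extended by one step to imitate $(F,G)$ at time $t+1$.*

*(b) The same histories imitate every pair similar to $(F,G)$.*

*(c) Give the coordinates integer levels $\omega_i\ge0$, with $F_{ij}=0$ whenever $\omega_i<\omega_j$. Delete the entries $F_{ij}$ with $\omega_i>\omega_j$ and set the rows of $G$ with $\omega_i>0$ to zero. The same histories imitate the resulting pair.*

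*(d) The same histories imitate every pair*
$$\left(\begin{bmatrix}F&F_{12}\\F_{21}&F_{22}\end{bmatrix},\begin{bmatrix}G\\G_2\end{bmatrix}\right)$$
*of order at most $n$ for which $F_{21}\xi_s+G_2u_s=0$ for all $s<t$.*

*Proof.* For (a), define $x_{t+1}^k$ by $w_t^k=0$, and pass to a subsequence on which $u_t^k$ converges. For (b), multiply $L_k$ on the right by the fixed change of basis.

For (c), choose $\gamma_k\to\infty$, $\gamma_k\ge1$, so slowly that $\gamma_k^{\max_i\omega_i}\|F_k-F\|\to0$. Put $D_k=\operatorname{diag}(\gamma_k^{\omega_i})$, and replace $(L_k,F_k,G_k)$ by $(L_kD_k,\,D_k^{-1}F_kD_k,\,D_k^{-1}G_k)$. The residuals are unchanged, and $\|L_k^{-1}\|$ does not increase. The entry $F_{ij}$ is multiplied by $\gamma_k^{\omega_j-\omega_i}$, so the new pairs have the stated limit.

For (d), the vectors $\zeta_s^k=F_{21}\xi_s^k+G_2u_s^k$ tend to zero for $s<t$. Choose $\gamma_k\to\infty$ so slowly that $\gamma_k\zeta_s^k\to0$ for these $s$. Replace $L_k$ by $\operatorname{diag}(L_k,\gamma_kI)$, and border $(F_k,G_k)$ by the fixed new blocks. The new coordinates are exactly zero in every history, so $F_{12}$ and $F_{22}$ contribute nothing to (13). The old residuals are unchanged, and the new ones are $-\gamma_k\zeta_s^k\to0$. ∎

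*Registers.* The *register* of a polynomial $q$ of degree $R$ has $R$ state coordinates, called cells. In order, they carry the polynomials $S^Rq,\dots,Sq$. The cell carrying $f$ holds $(f*u)_{s-1}$ at time $s$.

Since $f=f_0+zSf$, the next value of a cell is $f_0u_s$ plus the current value of the preceding cell, if there is one. Likewise, the *output* $(q*u)_s$ is $q_0u_s$ plus the value of the last cell, if there is one. Now append $l$ cells, the first copying the output and each of the others copying its predecessor. The result is the register of $z^lq$.

Let $q_1,\dots,q_d$ have degree $R$ and independent leading coefficients. Write $\operatorname{Reg}(q_1,\dots,q_d)$ for the direct sum $(F,G)$ of their registers. The $dR$ polynomials $S^hq_i$, $1\le h\le R$, are linearly independent. Call their span the *space* of this pair.

These polynomials are the rows of $(I-zF)^{-1}G$. Hence $(F,G)$ is controllable, and $F$ is nilpotent. Two such pairs with the same space are similar, because each represents the shift $S$ and evaluation at zero in a basis of that space.

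**Lemma 9 (Reusing cells).** *Suppose $\operatorname{Reg}(q_1,\dots,q_d)$, of degree $R$ and with space $\mathcal F$, is imitated at time $t$. Let $q'_1,\dots,q'_{d'}$, with $1\le d'<d$, be recurrences of the limiting input before time $t$. Assume that they have degree $R$ and independent leading coefficients, and that $S^hq'_i\in\mathcal F$ for all $h\ge1$. Let $R'\ge R$ satisfy $d'R'\le n$ and*
$$R=0\qquad\text{or}\qquad d'R'\ge dR+d-1.$$
*Then the same histories imitate $\operatorname{Reg}(z^{R'-R}q'_1,\dots,z^{R'-R}q'_{d'})$.*

*Proof.* If $R=0$, there are no cells, and Lemma 8(d) appends the required ones. Assume $R\ge1$.

*Separating the registers.* The constants in $\mathcal F$ are spanned by the leading coefficients of the $q_i$. They include the leading coefficients $S^Rq'_i$. We can therefore add $d-d'$ of the $q_i$ to the $q'_i$ so that all $d$ leading coefficients are independent. The space of this family is contained in $\mathcal F$ and has dimension $dR$, so it equals $\mathcal F$. By Lemma 8(b), its registers are imitated. Call the registers of the $q'_i$ *retained* and the others *released*.

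*Placing the cells.* Each retained register needs an extension with $R'-R$ positions. List these positions extension by extension, and list the released cells register by register. Fill the positions in order. A position receives a new coordinate if

1. it is the first position of an extension;
2. the next released cell begins a register, and the preceding position holds a released cell; or
3. no released cell remains.

Otherwise, it receives the next released cell. Rule 1 applies at most $d'$ times, and rule 2 at most $d-d'-1$ times. Since
$$d'(R'-R)\ge(d-d')R+d-1,$$
all released cells are placed. They form maximal runs of adjacent positions. Each run consists of consecutive cells of one register and is preceded, within its extension, by a new coordinate.

*Cutting and reconnecting.* Give the retained cells level zero and the cells of the $i$th run level $i$. Levels do not decrease along any register, so Lemma 8(c) applies. It removes all inputs to released cells and all links between different runs. In the resulting pair, the released cells have zero error-free trajectory.

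Now adjoin the new coordinates by Lemma 8(d). Each copies the preceding position of its extension, or the output of $q'_i$ if it comes first. Also let the first cell of each run copy the new coordinate before it. These last links belong to the unrestricted block $F_{12}$.

Among the old signals, a new coordinate reads only a released cell or the output of some $q'_i$. Both vanish before time $t$, so the hypothesis of Lemma 8(d) holds. Every extension is now a pure delay line. After reordering coordinates, this is the claimed pair. ∎

### D. Proof of Theorem 3

We pass through the phases $j=J,J-1,\dots,1$ of the schedule. At time $t$ in phase $j$, we maintain a list $p_1,\dots,p_d$, where $d_{j-1}<d\le d_j$, with three properties.

1. The degrees $r_i=\deg p_i$ are at most $R_j$, and the leading coefficients are independent.
2. Each $p_i$ is a recurrence of the limiting input before time $t$.
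3. The histories imitate a direct sum of $d_j$ registers of degree $R_j$, with independent leading coefficients. Its space contains $S^h(z^lp_i)$ for all $h\ge1$ and $0\le l\le R_j-r_i$.

Start at $t=0$ with $p_i=e_i^\top$ and $\operatorname{Reg}(z^{R_J}e_1^\top,\dots,z^{R_J}e_m^\top)$.

*One step.* Extend the histories by Lemma 8(a), and put $\delta_i=(p_i*u)_t$. Among the indices with $\delta_i\ne0$, choose an index $a$ of least degree. If there is none, choose any $a$. For each $i\ne a$ with $\delta_i\ne0$, replace $p_i$ by $p_i-(\delta_i/\delta_a)p_a$. Then replace $p_a$ by $zp_a$ if $r_a<R_j$, and delete $p_a$ otherwise.

The subtractions preserve degrees and independence of the leading coefficients, because $r_a\le r_i$ whenever one is made. Every polynomial in the new list is a recurrence before time $t+1$. Each shift $z^lp_i$ of the new list with degree at most $R_j$ is a linear combination of such shifts of the old list. Thus all three properties persist.

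*Changing phase.* When $j\ge2$ and the list has shrunk to $d_{j-1}$ elements, apply Lemma 9 with $q'_i=z^{R_j-r_i}p_i$ and $R'=R_{j-1}$. Its hypotheses follow from the three properties and (6). The histories now imitate the registers of the polynomials $z^{R_{j-1}-r_i}p_i$. Hence the properties hold for phase $j-1$.

*Counting steps.* In phase 1, the single polynomial is multiplied by $z$ at each step. Stop as soon as it has degree $R_1$, and call it $q$. The imitated pair is then $\operatorname{Reg}(q)$.

Every step either raised one degree by one or deleted a polynomial of degree $R_j$. The stopping time is therefore
$$R_1+\sum_{j\ge2}(d_j-d_{j-1})(R_j+1)=\tau-1.$$

*The final plant.* Since $q$ is a recurrence before time $\tau-1$, Lemma 8(d) lets us append $n-R_1\ge1$ cells to its register. The histories then imitate the order-$n$ pair $(F,G)=\operatorname{Reg}(z^{n-R_1}q)$. Their last coordinate is exactly zero at times $0,\dots,\tau-1$.

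Extend the histories once more by Lemma 8(a), truncate them to length $T$, and set
$$A_k=L_kF_kL_k^{-1},\qquad B_k=L_kG_k.$$
By (13), each history is a record of $\pi$ on this single time-invariant plant, with $\|W_k\|\to0$ and $e_n^\top X_k=0$. Since $F$ is nilpotent, $\rho(A_k)\to0$. Since $(F,G)$ is controllable,
$$\sigma_{\min}(\mathcal C_k)\ge\frac{\sigma_{\min}(\mathcal C(F_k,G_k))}{\|L_k^{-1}\|}\to\infty.$$

Fix $\varepsilon>0$. For large $k$, the record is admissible at that level, and $(A_k+c\,e_ne_n^\top,B_k)$ is compatible for every real $c$. Under any fixed gain, the closed-loop traces of these pairs are unbounded. No gain stabilizes them all. ∎

### E. Proofs of Lemma 4 and Theorem 1

*First schedule.* Take $d_j=j$ and $R_d=\max\{0,\lceil(n-1)/d\rceil-d+1\}$. If $d\ge2$ and $R_d>0$, then
$$dR_d\le n-1+(d-1)-d(d-1),\qquad(d-1)R_{d-1}\ge n-1-(d-1)(d-2).$$
The two right sides differ by $d-1$. This proves (6), and (7) gives (8).

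*Second schedule.* Put $d_1=1$ and
$$d_{j+1}=d_j+g_j,\qquad g_j=\big\lceil d_j^{3/2}/\sqrt n\,\big\rceil.$$
Keep the terms not exceeding $\mu$, and call the last one $D$. For these terms, set
$$R_j=\max\Big\{0,\Big\lfloor\frac n{d_j}-8\sqrt{\frac n{d_j}}\Big\rfloor\Big\}.$$
If $D<m$, append the term $m$ with capacity zero. The capacities are nonincreasing and at most $n-1$.

Since $d_j\le n$, we have $d_{j+1}\le2d_j$. Hence
$$\sqrt{d_{j+1}}-\sqrt{d_j}\ge\frac{g_j}{(1+\sqrt2)\sqrt{d_j}}\ge\frac{d_j}{(1+\sqrt2)\sqrt n}.$$
If $R_{j+1}>0$, it follows that
$$d_jR_j-d_{j+1}R_{j+1}\ge8\sqrt n\big(\sqrt{d_{j+1}}-\sqrt{d_j}\big)-d_j\ge2d_j\ge d_{j+1}.$$
This proves (6).

Let $d_{j-1}<d\le d_j\le D$. Then $d_j-d\le d^{3/2}/\sqrt n$, so $n/d-n/d_j\le\sqrt{n/d}$. Therefore $R_j\ge n/d-10\sqrt{n/d}$. Summing over $d\le D$, the total deficit relative to $nH_D$ is at most $20\sqrt{n\mu}$.

Finally, $\mu-D\le D^{3/2}/\sqrt n$. The terms $n/d$ with $D<d\le\mu$ thus sum to at most $\sqrt{n\mu}$. This proves (9). ∎

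*Theorem 1.* Theorem 2 and (3) give $T_*\le T^\sharp$.

Suppose $T\le\tau$ for some schedule. For large $k$, the plants of Theorem 3 lie in $\mathcal P$, and the policy has tolerance at most one on them. By (3), $\Gamma(A_k,B_k)\to\infty$. Hence $T_*\ge\tau+1$.

The schedule (8), together with $H_\mu-1\le(\mu-1)/2$, gives
$$T_*\ge1+m+(n-1)H_\mu-\frac{\mu(\mu-1)}2\ge m+nH_\mu-\frac{\mu^2}2.$$
Combining this with (9) proves (4). For $m=2$ and $n\ge2$, (8) gives $\tau+1=\lfloor3n/2\rfloor+1=T^\sharp-1$. ∎

### F. Proofs of Corollary 5 and Proposition 6

*Corollary 5.* Repeat the construction of Appendix D up to time $\tau-1$. Choose $\lambda\in(1,M)$ with $q(1/\lambda)\ne0$. When appending the final cells, give the last cell a self-loop of gain $\lambda$. This changes only the block $F_{22}$, which is unrestricted in Lemma 8(d).

The last row of $(I-zF)^{-1}G$ becomes $z^{n-R_1-1}q(z)/(1-\lambda z)$, which is not a polynomial. The other rows are independent polynomials. Thus $(F,G)$ is controllable, and again $\sigma_{\min}(\mathcal C_k)\to\infty$.

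One eigenvalue of $A_k$ is $\lambda$, and the others tend to zero. Hence $\liminf_kb_\partial(A_k)\ge1$, and the plants eventually lie in $\mathcal P$. The last column of $A_k$ is $\lambda e_n$.

Put $E=\operatorname{diag}(1,\dots,1,-1)$. Since $T\le\tau-1$, all recorded states, including $x_T$, satisfy $Ex_t=x_t$. The plant $(EA_kE,EB_k)$ therefore produces the same record, with disturbance $EW_k$. It has the same spectrum and the same $\sigma_{\min}(\mathcal C)$.

For any gain $K$, the matrices
$$\lambda I-A_k-B_kK\qquad\text{and}\qquad\lambda I-EA_kE-EB_kK$$
have the same first $n-1$ rows and opposite last rows. Their determinants are opposite. Stability of both closed loops would make both determinants positive, since $\lambda>1$. A sufficiently large $k$ proves the corollary. ∎

*Proposition 6.* For a normalized pair $(F,G)$ and $T=n+m$, let $\Delta_{F,G}(U)=\det[\Xi;U]$, where $\Xi$ is the error-free state block. By [3, Theorem 1], every controllable pair admits $n+m$ inputs that make this matrix nonsingular. So $\Delta_{F,G}$ is a nonzero polynomial in $U$, and its zero set has probability zero.

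The normalized pairs lie in a compact set of controllable pairs, and $\Delta_{F,G}$ depends continuously on the pair, uniformly on the input cube. Hence there is $c>0$ such that $\Pr\{|\Delta_{F,G}(U)|\ge c\}\ge1-\theta$ for all of them. If the asserted tolerance bound failed on this event for every $\alpha$, Lemma 7 would give noncertifiable records whose limit satisfies $|\det[\Xi;U]|\ge c$. This contradicts the last assertion of that lemma. ∎

## References

[1] A. Peregudin and N. T. Dinh, "Minimal experiments for robust stabilization: Information, spectral geometry, and duration," arXiv:2610.02187, 2026.

[2] J. C. Willems, P. Rapisarda, I. Markovsky, and B. L. M. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, vol. 54, no. 4, pp. 325–329, 2005.

[3] H. J. van Waarde, "Beyond persistent excitation: Online experiment design for data-driven modeling and control," *IEEE Control Systems Letters*, vol. 6, pp. 319–324, 2022.

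[4] M. K. Camlibel, H. J. van Waarde, and P. Rapisarda, "The shortest experiment for linear system identification," *Systems & Control Letters*, vol. 197, 106045, 2025.

[5] Y. Wang, P. Rapisarda, J. Lu, and Y. Liu, "Active informativity: Online input design for data-driven control," arXiv:2609.37683, 2026.

[6] Y. Wang, J. Lu, and D. W. C. Ho, "Beyond full row rank: Online input design for data-driven control," arXiv:2612.03118, 2026.

[7] A. Peregudin and N. T. Dinh, "Exact noise limits for bounded scalar stabilization experiments," arXiv:2609.39895, 2026.

[8] X. Chen and E. Hazan, "Black-box control for linear dynamical systems," in *Proc. Conference on Learning Theory*, 2021; arXiv:2007.06650.

[9] J. L. Massey, "Shift-register synthesis and BCH decoding," *IEEE Transactions on Information Theory*, vol. 15, no. 1, pp. 122–127, 1969.

[10] B. Beckermann and G. Labahn, "A uniform approach for the fast computation of matrix-type Padé approximants," *SIAM Journal on Matrix Analysis and Applications*, vol. 15, no. 3, pp. 804–823, 1994.
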